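\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\U}{\mathcal{U}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\p}{\bm{p}}
\newcommand{\y}{\bm{y}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\Smat}{\bm{S}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Rlin}{\tilde{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{MetaGrad: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online convex optimization, the MetaGrad algorithm of Van Erven and
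Koolen obtains fast rates for many kinds of losses from a single
second-order regret bound. We give a short elementary proof of that bound.
It applies to the unmodified algorithm, treats the full and the diagonal
version by the same calculation, keeps every data-dependent term, and halves
the constant in the lower-order term. The proof follows one explicit
potential, and both levels of the algorithm are controlled by the inequality
$(1+2z)^2 \le 2$ for $|z| \le 1/5$. One rule for selecting a learning rate
then yields all the adaptive and worst-case guarantees. We need no Gaussian
integrals, no information projections and no regret bounds from the
literature.
\end{abstract}

\section{Introduction}

In \emph{online convex optimization} a learner repeatedly commits to a
parameter vector $\w_t$ from a domain $\U \subseteq \mathbb{R}^d$, and only
then sees the gradient $\g_t$ of a convex loss. Its \emph{regret} after $T$
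rounds is its total loss minus that of a fixed comparator $\uu$. How small
the regret can be made depends on the losses. Gradient descent achieves
$O(\sqrt{T})$ under convexity alone \cite{zinkevich}, and the Online Newton
Step (ONS) achieves $O(d \ln T)$ for exp-concave losses \cite{ons}.

The MetaGrad algorithm of Van Erven and Koolen \cite{metagrad} does not have
to be told which case it faces. It runs one \emph{slave} for each learning
rate in a grid, and a \emph{master} averages their proposals. Its fast rates
for exp-concave losses, for a fixed loss and under the Bernstein condition
\cite{metagrad,bernstein} all come from the following guarantee.

\begin{theorem}[{\cite[Theorem~1]{metagrad}}]\label{thm:rough}
Suppose that the domain and the gradients are bounded. Against every
$\uu \in \U$, full MetaGrad has regret $O(\sqrt{T \ln\ln T})$, and its regret
is also at most
\begin{equation}\label{eq:rough}
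  \sum_{t=1}^T (\w_t-\uu)^\top \g_t
  ~\le~ O\Big(\sqrt{V_T^{\uu}\, d \ln T} + d \ln T\Big),
\end{equation}
where $V_T^{\uu} = \sum_{t=1}^T \big((\uu-\w_t)^\top \g_t\big)^2$.
\end{theorem}

This is a summary of their main result \cite[Theorem~7]{metagrad}, which has
explicit constants, has data-dependent quantities in place of $d \ln T$, and
also covers a diagonal version of the algorithm. We prove that result in its
entirety, as Theorem~\ref{thm:main}.

Most of the effort in the original proof comes from regarding each slave as
exponential weights over distributions on $\mathbb{R}^d$. One has to identify
the posteriors as Gaussians, show that Kullback--Leibler projections keep them
Gaussian, and establish a restricted form of exp-concavity by integration. The
comparator also becomes a Gaussian, whose covariance matrix is optimized out,
reintroduced by a variational formula, and chosen again before each of two
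tunings of the learning rate. Together with the analysis of the master, this
takes four lemmas and an intermediate theorem, with proofs in five appendices.

We keep the comparator a point, and shorten the rest in three ways. First, we
write the gradient as a sum of pieces, one in the full version and $d$ in the
diagonal version, after which the two need no separate analysis. Second, each
piece contributes $z+z^2$ to the surrogate loss, and the squared derivative of
this function is at most its second derivative when $|z| \le 1/5$. This one
fact settles both the master and the slaves. Third, a scalar inequality puts
all the claimed bounds in a common form, so that the learning rate is chosen
only once.

\paragraph{Related Work}

The simplest earlier proofs of \eqref{eq:rough} for MetaGrad-type algorithms
that we know of rest on the analysis of ONS by Hazan, Agarwal and Kale
\cite{ons}. Wang, Lu and Zhang \cite{maler} and Sakaue, Tsuchiya, Bao and Oki
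\cite[Appendix~B]{sakaue} take ONS itself as the slave. This route passes
through exp-concavity of the surrogate loss, the quadratic lower bound for
exp-concave functions and the regret bound for ONS, and it uses a separate
inequality for the master. It does not give the diagonal version or the
data-dependent logarithmic terms. Closest to our proof is the journal version
of MetaGrad by Van Erven, Koolen and Van der Hoeven \cite{journal}, which
applies the ONS calculation directly to the quadratic surrogate (see also
\cite[Section~4]{manyfaces}). In the full case our Lemma~\ref{lem:slave} is
one step of that calculation, and we claim no novelty for it. The journal
algorithm is a different one, however: it has clipping, resets and a moving
grid, and it replaces the diagonal version by one copy of the algorithm per
coordinate, on rectangular domains only.

Several other ingredients have antecedents. The cancellation produced by the
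master's tilted average comes from Squint \cite{squint} and is used in
\cite{metagrad}. There it is combined with the prod bound \cite{prod}, which
is the tangent inequality for the function $\psi$ in our
Lemma~\ref{lem:master}. The estimate $(1+2z)^2 \le 2$ occurs inside the
Gaussian computation of \cite[Lemma~10]{metagrad}. Our inequality
\eqref{eq:scalar} is a scalar substitute for the variational formula in
\cite{metagrad}, and the values we insert in it are modelled on the covariance
matrices chosen there. Our contribution is to show that these few scalar facts
and one expanded square suffice for the whole theorem.

A different way to simplify is to change the algorithm. Yang, Schliserman,
Zhao, Koren and Zhang \cite{yang} replace the grid by a single learner on a
lifted domain. Their analysis gives a bound of the form \eqref{eq:rough} for
that learner, but it does not apply to MetaGrad.

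\paragraph{Outline}

Sections~\ref{sec:setup} and~\ref{sec:algorithm} recall the setting and the
algorithm. Section~\ref{sec:analysis} introduces the potential and leads up to
Theorem~\ref{thm:main}, and Section~\ref{sec:discussion} comments on the scope
of the argument. The three proofs are in the appendix.

\section{Setup}\label{sec:setup}

The domain $\U \subseteq \mathbb{R}^d$ is closed and convex, with
$\bm{0} \in \U$. In round $t = 1,\ldots,T$ the learner picks $\w_t \in \U$ and
receives a subgradient $\g_t$ at $\w_t$ of a convex loss $f_t$. By the
subgradient inequality, the regret against $\uu \in \U$ satisfies
\[
  \sum_{t=1}^T \big(f_t(\w_t) - f_t(\uu)\big)
  ~\le~ \Rlin_T^{\uu} ~:=~ \sum_{t=1}^T (\w_t-\uu)^\top \g_t ,
\]
so it is enough to bound $\Rlin_T^{\uu}$. We write $\|\cdot\|$ for the
Euclidean norm. The learner knows constants $D, G > 0$ such that, for all
$\uu,\vv \in \U$, rounds $t$ and coordinates $i$,
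\begin{equation}\label{eq:bounded}
\begin{array}{c@{\qquad\qquad}c}
  \text{full} & \text{diag} \\[2pt]
  \|\uu-\vv\| \le D, \quad \|\g_t\| \le G
  & |u_i - v_i| \le D, \quad |g_{t,i}| \le G .
\end{array}
\end{equation}

\section{MetaGrad Algorithm}\label{sec:algorithm}

Everything in this section is from \cite{metagrad}. The two versions of the
algorithm are distinguished by
\[
\begin{array}{c@{\qquad\qquad}c}
  \text{full} & \text{diag} \\[2pt]
  \M_t = \g_t\g_t^\top, \quad \alpha = 1
  & \M_t = \diag(g_{t,1}^2,\ldots,g_{t,d}^2), \quad \alpha = 1/d .
\end{array}
\]
The \emph{surrogate loss} for learning rate $\eta$ is
\[
  \ell_t^\eta(\uu) ~=~ \eta\,(\uu-\w_t)^\top \g_t
    + \eta^2 (\uu-\w_t)^\top \M_t (\uu-\w_t).
\]
We put $\Smat_t = \sum_{s=1}^t \M_s$ and
$V_T^{\uu} = \sum_{t=1}^T (\uu-\w_t)^\top \M_t (\uu-\w_t)$, so that
$\sum_{t=1}^T \ell_t^\eta(\uu) = -\eta \Rlin_T^{\uu} + \eta^2 V_T^{\uu}$. In
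the diagonal version $V_T^{\uu}$ is the sum over $i$ of
$V_{T,i}^{\uu} = \sum_{t=1}^T (u_i - w_{t,i})^2 g_{t,i}^2$.

\paragraph{Master}

With $m = \lceil \frac12 \log_2 T \rceil$, the grid of learning rates and its
prior distribution are
\begin{equation}\label{eq:grid}
  \eta_i = \frac{2^{-i}}{5DG},
  \qquad
  \pi_1^{\eta_i} = \frac{m+2}{m+1}\cdot\frac{1}{(i+1)(i+2)},
  \qquad i = 0,\ldots,m.
\end{equation}
Given the proposals $\w_t^\eta \in \U$ of the slaves, the master plays and
updates by
\begin{equation}\label{eq:master}
  \w_t = \frac{\sum_\eta \pi_t^\eta\, \eta\, \w_t^\eta}
              {\sum_\eta \pi_t^\eta\, \eta},
  \qquad
  \pi_{t+1}^\eta = \frac{\pi_t^\eta\, e^{-\alpha \ell_t^\eta(\w_t^\eta)}}{Z_t},
\end{equation}
where $Z_t$ makes the new weights sum to one.

\paragraph{Slaves}

The slave for $\eta$ uses the matrices
$\Sig_t = (D^{-2}\I + 2\eta^2 \Smat_{t-1})^{-1}$ and the norms
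$\|\y\|_t^2 = \y^\top \Sig_t^{-1} \y$, whose dependence on $\eta$ we suppress.
It starts at $\w_1^\eta = \bm{0}$ and updates by
\[
  \widetilde{\w}_{t+1}^\eta
    = \w_t^\eta - \Sig_{t+1} \nabla \ell_t^\eta(\w_t^\eta),
  \qquad
  \w_{t+1}^\eta
    = \argmin_{\vv \in \U} \|\vv - \widetilde{\w}_{t+1}^\eta\|_{t+1},
\]
where $\nabla \ell_t^\eta(\w_t^\eta) = \eta \g_t + 2\eta^2 \M_t(\w_t^\eta - \w_t)$.

\section{Analysis}\label{sec:analysis}

For a comparator $\uu \in \U$ and a grid point $\eta$, consider the potential
\[
  \Psi_t ~=~
  \underbrace{-\tfrac{2}{\alpha} \ln \pi_t^\eta}_{\text{master}}
  ~+~
  \underbrace{\|\uu - \w_t^\eta\|_t^2 + \ln\det \Sig_t}_{\text{slave}} .
\]
Our plan is to show that it increases by at most $2\ell_t^\eta(\uu)$ in round
$t$, to sum over the rounds, and to pick $\eta$.

Fix a round $t$ and cut the gradient into $1/\alpha$ \emph{pieces} $\p_j$. In
the full version the only piece is $\p_1 = \g_t$. In the diagonal version
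$\p_j = g_{t,j}\bm{e}_j$, with $\bm{e}_j$ the $j$th standard basis vector.
Either way $\g_t = \sum_j \p_j$ and $\M_t = \sum_j \p_j\p_j^\top$. In terms of
the numbers $z_j^\eta = \eta\,(\w_t^\eta - \w_t)^\top \p_j$ we therefore have
\begin{equation}\label{eq:pieces}
  \ell_t^\eta(\w_t^\eta) = \sum_j \big(z_j^\eta + (z_j^\eta)^2\big),
  \qquad
  \nabla \ell_t^\eta(\w_t^\eta) = \eta \sum_j (1 + 2z_j^\eta)\,\p_j .
\end{equation}
By \eqref{eq:bounded} and \eqref{eq:grid}, $|z_j^\eta| \le \eta DG \le 1/5$.
Both lemmas below rest on
\begin{equation}\label{eq:key}
  (1+2z)^2 ~\le~ \tfrac{49}{25} ~\le~ 2
  \qquad \text{for } |z| \le \tfrac15 .
\end{equation}

\subsection{Master}

For the master, \eqref{eq:key} says that $\psi(z) = e^{-z-z^2}$ is concave on
the relevant interval. Jensen's inequality then gives $Z_t \le 1$
(Appendix~\ref{app:master}), which we record as follows.

\begin{lemma}[Master step]\label{lem:master}
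For every round $t$ and grid point $\eta$,
\[
  -\tfrac{2}{\alpha} \ln \pi_{t+1}^\eta
  ~\le~ -\tfrac{2}{\alpha} \ln \pi_t^\eta + 2\ell_t^\eta(\w_t^\eta).
\]
\end{lemma}

\subsection{Slaves}

For a slave, \eqref{eq:key} implies that the squared length of its step is at
most the decrease of $\ln\det\Sig_t$ (Appendix~\ref{app:slave}).

\begin{lemma}[Slave step]\label{lem:slave}
For every round $t$, grid point $\eta$ and $\uu \in \U$,
\[
  \|\uu - \w_{t+1}^\eta\|_{t+1}^2 + \ln\det\Sig_{t+1}
  \le \|\uu - \w_t^\eta\|_t^2 + \ln\det\Sig_t
  + 2\ell_t^\eta(\uu) - 2\ell_t^\eta(\w_t^\eta).
\]
\end{lemma}

\subsection{Composition}

The two lemmas add up to $\Psi_{t+1} \le \Psi_t + 2\ell_t^\eta(\uu)$, and
summing over $t$ gives
$2\eta\Rlin_T^{\uu} - 2\eta^2 V_T^{\uu} \le \Psi_1 - \Psi_{T+1}$. The first
two terms of $\Psi_{T+1}$ are nonnegative. Moreover,
\[
  -2\ln\pi_1^\eta ~\le~ 4\ln(m+2)
  ~\le~ C_T := 4\ln\big(3 + \tfrac12\log_2 T\big).
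\]
Hence every grid point satisfies
\begin{equation}\label{eq:gridpoint}
  2\eta\Rlin_T^{\uu}
  ~\le~ 2\eta^2 V_T^{\uu} + \frac{\|\uu\|^2}{D^2} + \frac{C_T}{\alpha}
  + \ln\det\big(\I + 2\eta^2 D^2 \Smat_T\big).
\end{equation}
Bounding the last term by an affine function of $\eta^2$ and selecting a grid
point (Appendix~\ref{app:composition}) gives the main result.

\begin{theorem}[Regret of MetaGrad]\label{thm:main}
Let $r = \rk(\Smat_T)$ and $L = D^2 \sum_{t=1}^T \|\g_t\|^2$. For every
$\uu \in \U$, both versions of MetaGrad satisfy
\[
  \Rlin_T^{\uu} ~\le~ \sqrt{8WA} + \tfrac52 DG\,A,
  \qquad \text{where} \quad
  A = \frac{\|\uu\|^2}{D^2} + \Xi + \frac{C_T}{\alpha},
\]
for each of the following pairs $(W,\Xi)$:
\begin{align*}
  &\textup{(a)} & W &= V_T^{\uu}, &
    \Xi &= \ln\det\Big(\I + \frac{D^2 r}{V_T^{\uu}}\,\Smat_T\Big); \\
  &\textup{(b)} & W &= V_T^{\uu}, &
    \Xi &= r \ln\frac{L}{V_T^{\uu}}; \\
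  &\textup{(c)} & W &= V_T^{\uu}, &
    \Xi &= \sum_{i} \ln\frac{D^2\sum_{t=1}^T g_{t,i}^2}{V_{T,i}^{\uu}}
    \quad \text{(diagonal version only)}; \\
  &\textup{(d)} & W &= L, & \Xi &= 0; \\
  &\textup{(e)} & W &= V_T^{\uu}, & \Xi &= d\ln(1+T).
\end{align*}
The sum in \textup{(c)} omits coordinates in which all gradients vanish. Any
other zero denominator is read as giving the trivial bound $+\infty$.
\end{theorem}

The first bound of \cite[Theorem~7]{metagrad} is the better of (a) and (b) for
the full version, and (c) for the diagonal version. Its second bound is (d).
Both are stated there with $5DG$ in place of $\frac52 DG$. That theorem also
describes $\Xi$ as $O(d\ln(D^2G^2T))$. This can be read off from (b) and (c)
when their denominators are bounded away from zero, and we have added (e) to
obtain the order $d \ln T$ without that proviso. In the full version
$\|\uu\| \le D$ and $L \le D^2G^2T$, so (d) and (e) give the two claims of
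Theorem~\ref{thm:rough}.

\section{Discussion and Future Work}\label{sec:discussion}

The proof accounts for the two constants in the algorithm: the $5$ in the grid
secures \eqref{eq:key}, and $\alpha$ is one over the number of pieces. It also
covers the cases between full and diagonal. Partition the coordinates into $k$
blocks, impose the Euclidean bounds of \eqref{eq:bounded} on each block, and
let the pieces be the restrictions of $\g_t$ to the blocks. With
$\M_t = \sum_j \p_j\p_j^\top$ and $\alpha = 1/k$, the matrices $\Sig_t$ are
block diagonal, and the same argument gives (a), (b), (d) and (e). We have not
examined whether the Lipschitz-adaptive and sketched algorithms of
\cite{journal} admit an equally short analysis.

\appendix

\section{Master Step (Proof of Lemma~\ref{lem:master})}\label{app:master}

\begin{proof}
The function $\psi(z) = e^{-z-z^2}$ has
$\psi''(z) = \big((1+2z)^2 - 2\big)\psi(z)$, so it is concave on
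$[-\frac15,\frac15]$ by \eqref{eq:key}. The choice of $\w_t$ in
\eqref{eq:master} makes $\sum_\eta \pi_t^\eta z_j^\eta = 0$ for each of the
$1/\alpha$ pieces $j$. By \eqref{eq:pieces}, the AM--GM inequality and
Jensen's inequality,
\[
  Z_t
  ~=~ \sum_\eta \pi_t^\eta \prod_j \psi(z_j^\eta)^\alpha
  ~\le~ \alpha \sum_j \sum_\eta \pi_t^\eta\, \psi(z_j^\eta)
  ~\le~ \psi(0) ~=~ 1 .
\]
Thus $\pi_{t+1}^\eta \ge \pi_t^\eta e^{-\alpha\ell_t^\eta(\w_t^\eta)}$, and we
take logarithms.
\end{proof}

\section{Slave Step (Proof of Lemma~\ref{lem:slave})}\label{app:slave}

\begin{proof}
Write $\y = \uu - \w_t^\eta$ and $\h = \nabla\ell_t^\eta(\w_t^\eta)$.
Projection onto the convex set $\U$ does not increase the distance to
$\uu \in \U$, and $\Sig_{t+1}^{-1} = \Sig_t^{-1} + 2\eta^2\M_t$. Hence
\[
  \|\uu - \w_{t+1}^\eta\|_{t+1}^2
  \le \|\y + \Sig_{t+1}\h\|_{t+1}^2
  = \|\y\|_t^2
    + \underbrace{2\y^\top\h + 2\eta^2\y^\top\M_t\y}
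      _{=\;2\ell_t^\eta(\uu) - 2\ell_t^\eta(\w_t^\eta)}
    + \h^\top\Sig_{t+1}\h ,
\]
where the brace is the exact Taylor expansion of the quadratic $\ell_t^\eta$
at $\w_t^\eta$. Now substitute \eqref{eq:pieces} in the last term. There are
no cross terms, because either there is only one piece, or $\Sig_{t+1}$ is
diagonal and the pieces have disjoint supports. So \eqref{eq:key} gives
\begin{align*}
  \h^\top\Sig_{t+1}\h
  &~=~ \eta^2\sum_j (1+2z_j^\eta)^2\,\p_j^\top\Sig_{t+1}\p_j
   ~\le~ \tr\big(2\eta^2\Sig_{t+1}\M_t\big) \\
  &~=~ \tr\big(\I - \Sig_{t+1}\Sig_t^{-1}\big)
   ~\le~ \ln\det\Sig_t - \ln\det\Sig_{t+1}.
\end{align*}
The final step applies $1 - x \le -\ln x$ to the eigenvalues of
$\Sig_{t+1}\Sig_t^{-1}$. They are positive, since this matrix is similar to
$\Sig_t^{-1/2}\Sig_{t+1}\Sig_t^{-1/2}$.
\end{proof}

\section{Composition (Proof of Theorem~\ref{thm:main})}\label{app:composition}

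\begin{proof}
Write $V = V_T^{\uu}$. By \eqref{eq:bounded}, in all five cases
$V \le W \le L \le D^2G^2T/\alpha$ and $\Xi \ge 0$. Let $\lambda_i$ range over
the $r$ positive eigenvalues of $D^2\Smat_T$, which sum to $L$. We claim that,
at every grid point,
\begin{equation}\label{eq:affine}
  \ln\det\big(\I + 2\eta^2D^2\Smat_T\big)
  ~=~ \sum_i \ln(1 + 2\eta^2\lambda_i)
  ~\le~ 2\eta^2 W + \Xi .
\end{equation}
In case (e) this holds because $\lambda_i \le D^2G^2T$, so that
$2\eta^2\lambda_i \le T$. For the other cases we use
\begin{equation}\label{eq:scalar}
  1 + x\lambda ~\le~ \frac{\lambda}{v}(1 + xv) ~\le~ \frac{\lambda}{v}\,e^{xv}
  \qquad \text{for $x \ge 0$ and $0 < v \le \lambda$.}
\end{equation}
It therefore suffices to exhibit $v_i \in (0,\lambda_i]$ with
$\sum_i v_i \le W$ and $\sum_i \ln(\lambda_i/v_i) = \Xi$. We take
\begin{align*}
  &\text{(a)}\quad v_i = \frac{\lambda_i}{1 + r\lambda_i/V} \le \frac{V}{r},
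  &&\text{(b)}\quad v_i = \frac{\lambda_i V}{L}, \\
  &\text{(c)}\quad v_i = V_{T,i}^{\uu}
     \le D^2\textstyle\sum_t g_{t,i}^2 = \lambda_i,
  &&\text{(d)}\quad v_i = \lambda_i,
\end{align*}
where in (c) the eigenvalues are indexed by their coordinates.

From \eqref{eq:gridpoint}, \eqref{eq:affine} and $V \le W$, every grid point
satisfies
\[
  \Rlin_T^{\uu} ~\le~ 2\eta W + \frac{A}{2\eta}.
\]
Choose the largest grid point with $2\eta^2W \le A$. One exists, because
$\eta_m \le 1/(5DG\sqrt{T})$ gives
$2\eta_m^2W \le 2/(25\alpha) \le C_T/\alpha \le A$. For this choice
$2\eta W \le \sqrt{2WA}$. If $\eta = \eta_0$, then $A/(2\eta) = \frac52DGA$.
Otherwise $2\eta$ is a grid point too, so $8\eta^2W > A$ and
$A/(2\eta) \le \sqrt{2WA}$. Either way
$\Rlin_T^{\uu} \le \sqrt{8WA} + \frac52DGA$.
\end{proof}

\end{document}
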